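# Sharp Worst-Case Regret Exponents for EXACT-IDRL with Known Transitions and a Gaussian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The EXACT-IDRL algorithm of Zanette and Sarkar trades regret against information about the optimal policy. With known transitions, its Bayesian regret over $T$ episodes is $O(\sqrt T)$. We determine how far this rate can be improved for a fixed MDP with independent standard normal priors on the mean rewards and standard normal noise. An optimal policy is understood, as usual, to be optimal from every state and step. Up to logarithmic factors, the worst rate is $T^{1/4}$ among MDPs whose states are all reachable, and $T^{1/3}$ among all MDPs. The lower bounds hold for deterministic MDPs with two and three states, on which posterior sampling has polylogarithmic regret.

## 1. Introduction

Information-directed sampling (IDS) minimizes the ratio of squared expected regret to information about the optimal action (Russo & Van Roy, 2018). Zanette & Sarkar (2017) carried this rule over to episodic Markov decision processes (MDPs) by making the optimal policy the object to be learned. For known transitions they bounded the Bayesian regret of the resulting algorithm, EXACT-IDRL, by $|S|\sqrt{H|A|\ln(|A|)T/2}$. The proof compares it with posterior sampling, or PSRL (Osband et al., 2013), whose information ratio is never smaller.

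Later work considers other learning targets (Lu et al., 2021), gives $\tilde O(\sqrt T)$ bounds for IDS with unknown transitions (Hao & Lattimore, 2022), and shows that PSRL is minimax optimal to leading order, up to logarithms (Goo & Hong, 2026). For a fixed smooth prior, however, $\sqrt T$ is a weak benchmark. In bandits the right order is $\ln^2T$ (Lai, 1987; Atsidakou et al., 2023). A frequentist form of IDS is asymptotically optimal in linear bandits (Kirschner et al., 2021), so one might expect EXACT-IDRL to have polylogarithmic regret too.

It does not. An optimal policy includes decisions at states that it never visits, and EXACT-IDRL values information about them as highly as any other information. The closest earlier results we know concern other algorithms. Hao et al. (2022) exhibit over-exploration by conditional IDS in contextual bandits, under a prior that depends on the horizon. Simchowitz & Jamieson (2019) show that one small gap can make optimistic algorithms over-explore, and Dann et al. (2021) show that gaps away from the optimal path need not govern regret. We know of no earlier polynomial lower bound on the Bayesian regret of IDS in a fixed tabular problem with an independent Gaussian prior.

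For known transitions and the Gaussian model below, we prove:

- lower bounds of $T^{1/4}$ and $T^{1/3}$, up to logarithms, on two fixed MDPs, the second of which has an unreachable state;
- matching upper bounds for every MDP in the respective class;
- polylogarithmic bounds for PSRL, and for IDS when off-path decisions are removed from its target.

## 2. Preliminaries

### 2.1. Bayesian Regret

The MDP has finite state and action sets $S$ and $A$ with $|A|\ge2$, episode length $H$, a fixed initial state and known transitions. Index the $d=|S||A|$ state-action pairs by $j$. The mean rewards are $\theta\sim\mathcal N(0,I_d)$, and each visit to $j$ returns $\theta_j$ plus independent $\mathcal N(0,1)$ noise.

Before episode $t$, the posterior has independent coordinates $\mathcal N(m_j,1/n_j)$, where $n_j$ is one plus the number of past visits to $j$. We write $\mathbb P_t,\mathbb E_t$ for this posterior and $\vartheta$ for a vector drawn from it.

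A policy $\mu$ assigns an action to each state and step. There are $K=|A|^{|S|H}$ policies. Let $v_\mu(j)$ be the expected number of visits to $j$ in an episode. A state is *reachable* if some policy visits it with positive probability within the $H$ steps. If the agent follows $\mu_t$ in episode $t$, put

$$\Delta_t(\mu)=\mathbb E_t\max_\nu\langle v_\nu-v_\mu,\vartheta\rangle,\qquad \mathrm{BayesRegret}(T)=\mathbb E\sum_{t=1}^T\Delta_t(\mu_t).$$

Throughout, $T$ is large and $L=\ln T$. Positive constants $c,C$ may depend on the MDP but not on $T$.

### 2.2. Information Gain

Let $\mu^*$ be optimal from every state and step, with ties broken uniformly at random. This is the usual notion of optimality, and the one that dynamic programming computes. Section 5 treats optimality from the initial state only.

Let $\bar v_\mu$ be the sum, over all states $s$ and steps $h$, of the expected visit vectors of $\mu$ started from $s$ at step $h$. Some policy is best from all these starting points at once, so $\mu$ is optimal exactly when it maximizes $\langle\bar v_\mu,\theta\rangle$. Put

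$$Z=\bar v_{\mu^*},\qquad O=v_{\mu^*}.$$

Both are almost surely functions of $\theta$, and $Z$ determines the set of optimal policies and hence $O$. Up to null sets, the level sets of $Z$ are closed polyhedral cones with disjoint nonempty interiors. We call them *cells*.

**Definition 1.** $I_t^X(\mu)$ is the posterior mutual information between $X$ and one rollout of $\mu$. The information gain is $I_t=I_t^{\mu^*}$.

Since $\mu^*$ adds only independent tie-breaking to $Z$, we have $I_t=I_t^Z$. Let $\mathsf H_t$ denote posterior entropy, and put

$$\sigma_j^2(X)=\operatorname{Var}_t(\mathbb E_t[\vartheta_j\mid X]),\qquad u_t(\mu)=\sum_j v_\mu(j)/n_j .$$

**Lemma 1.** *For $X\in\{Z,O\}$ and all $\mu,j$,*

$$\frac{v_\mu(j)}{4H}\,\sigma_j^2(X)\le I_t^X(\mu)\le u_t(\mu)\,\mathsf H_t(X).$$

### 2.3. Information Ratio

**Definition 2** (Zanette & Sarkar, 2017). EXACT-IDRL draws $\mu_t$ from a distribution $\pi_t$ over policies that minimizes $(\pi^\top\Delta_t)^2/\pi^\top I_t$.

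Our results hold for any choice of minimizer. For any agent, $\bar\Delta_t,\bar I_t,\bar u_t$ denote averages over its distribution of $\mu_t$. Put $\Gamma=4d^2H^2$.

**Lemma 2.** *PSRL satisfies $\bar\Delta_t^2\le\Gamma\bar I_t^O$. For EXACT-IDRL, let $\lambda_t=2\bar I_t/\bar\Delta_t$. Then:*

*(a) $\bar\Delta_t^2\le\Gamma\bar I_t$, or equivalently $\bar\Delta_t\le\Gamma\lambda_t/2$;*

*(b) $I_t(\nu)\le\lambda_t\Delta_t(\nu)$ for every policy $\nu$;*

*(c) every policy in the support of $\pi_t$ maximizes $I_t-\lambda_t\Delta_t$.*

This lemma adapts arguments of Russo & Van Roy (2016; 2018). Part (a) gives the $O(\sqrt T)$ bound in our Gaussian model. All proofs are in the appendix.

## 3. Lower Bounds for EXACT-IDRL

### 3.1. Two MDPs

Both MDPs have three actions, $H=2$, deterministic transitions and initial state $s_1$. The MDP $M_2$ consists of the first two rows below. The MDP $M_3$ has all three rows, and its state $s_3$ is unreachable.

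| State | Next state under actions 1, 2, 3 | Mean rewards |
|---|---|---|
| $s_1$ | $s_1,\ s_1,\ s_2$ | $\theta_1,\theta_2,\theta_3$ |
| $s_2$ | $s_2,\ s_2,\ s_2$ | $\theta_4,\theta_5,\theta_6$ |
| $s_3$ | $s_1,\ s_1,\ s_2$ | $\theta_7,\theta_8,\theta_9$ |

### 3.2. Bayesian Regret Bounds

**Proposition 1.** *In the model of Section 2, there is an absolute constant $\kappa$ such that, for all large $T$, EXACT-IDRL satisfies*

$$\mathrm{BayesRegret}(T)\ge \frac{T^{1/4}}{\ln^\kappa T}\ \text{ on }M_2,\qquad \mathrm{BayesRegret}(T)\ge \frac{T^{1/3}}{\ln^\kappa T}\ \text{ on }M_3.$$

Here is the idea, ignoring logarithms. Suppose action 1 is clearly best at $s_1$, but a detour to $s_2$ still offers information $\iota$. The agent stops testing action 2 once its chance of beating action 1 falls to about $\iota$, because detours are then the cheaper source of information. The remaining doubt keeps expected regret at about $\iota$ per episode. The agent responds with more detours, which cannot remove that doubt.

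In $M_2$, with probability about $N^{-1/2}$, the means $\theta_4,\theta_5$ are close enough that each of the first $N$ detours offers information at least $1/N$. In $M_3$ no near tie is needed, since each offers information at least $1/N^2$ about the decision at $s_3$. The resulting regrets are

$$N^{-1/2}\min\{N,T/N\}\qquad\text{and}\qquad\min\{N,T/N^2\}.$$

Optimizing $N$ gives the two exponents.

## 4. Matching Upper Bounds

**Proposition 2.** *For every MDP in the model of Section 2, EXACT-IDRL satisfies*

$$\mathrm{BayesRegret}(T)\le CT^{1/3}\ln^{3/2}T.$$

*If every state is reachable, then $\mathrm{BayesRegret}(T)\le CT^{1/4}\ln^2T$.*

Like Lai (1987) and Atsidakou et al. (2023), we bound regret at a fixed $\theta$ and then integrate over a gap parameter. The main additional ingredient is Lemma 2(b). Up to the scale of the rewards, it bounds an episode's regret by the ratio of the information collected to the most information any policy offers.

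## 5. The Role of the Learning Target

Suppose $\mu^*$ is instead drawn uniformly from the policies that are optimal from the initial state. Its off-path actions are then pure noise, and the information gain becomes $I_t^O$. Call the resulting algorithm ON-PATH-IDRL.

**Proposition 3.** *For every MDP in the model of Section 2, PSRL and ON-PATH-IDRL satisfy $\mathrm{BayesRegret}(T)\le C\ln^4T$.*

Off-path decisions are therefore the cause of the polynomial regret. With one state, $O$ determines $Z$, so no example can have fewer states than $M_2$.

Changing the target does not help uniformly over transition kernels. Let $M_2^\eta$ be $M_2$ with each transition diverted to the other state with probability $\eta\in(0,1)$.

**Proposition 4.** *On $M_2^\eta$, ON-PATH-IDRL coincides with EXACT-IDRL. There are absolute constants $\kappa,C$ such that, for each large $T$ and all $\eta$ small enough in terms of $T$, their Bayesian regret is at least $T^{1/4}/\ln^\kappa T$, while that of PSRL is at most $C\ln^4T$.*

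## 6. Conclusion

With known transitions and the standard Gaussian model, the exponent $1/2$ in the guarantee for EXACT-IDRL can be lowered to $1/3$, and to $1/4$ when all states are reachable. Neither exponent can be lowered further. Thus EXACT-IDRL can be polynomially worse than PSRL, although its information ratio is no larger at any posterior.

We have not determined the logarithmic factors or the dependence of the constants on the MDP. Unknown transitions and the sampled algorithm APPROXIMATE-IDRL are not covered.

## Appendix

We use the following known facts.

- **Entropy contraction** (Gross, 1975; Bakry et al., 2014, Section 5.2). Let $\gamma=\mathcal N(0,I_d)$, and let $X\sim P$ and $\xi\sim\gamma$ be independent. For $r\in[0,1]$, the law of $\sqrt rX+\sqrt{1-r}\,\xi$ has divergence from $\gamma$ at most $r\,\mathrm{KL}(P\|\gamma)$.
- **Hoffman's bound** (1952). The distance from a point to the solution set of a feasible system of linear inequalities is at most a constant times the point's largest violation. The constant depends only on the coefficient matrix.
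- **Log-concavity** (Prékopa, 1973). The Gaussian measure of a convex set is a log-concave function of the mean.
- **Gaussian tails.** For $g\sim\mathcal N(0,1)$ and $z\ge0$,

$$\mathbb E[g-z\mid g>z]\ge\frac c{1+z},\qquad \mathbb E(g-z)^+\ge\frac{c\,e^{-z^2/2}}{1+z^2}.\tag{1}$$

### A. Information Lemmas

**Proof of Lemma 1.** The state-action path of a fixed policy is independent of $\vartheta$. Hence $I_t^X(\mu)$ is the average, over paths, of the information carried by the rewards on the path.

The path visits $j$ with probability at least $v_\mu(j)/H$. Under $\mathbb P_t$, one reward $Y$ from $j$ is Gaussian with variance at most 2. The Donsker–Varadhan inequality gives $\mathrm{KL}(P_{Y|X}\|P_Y)\ge(\mathbb E_t[\vartheta_j\mid X]-m_j)^2/4$. Averaging proves the lower bound.

Now fix a path with visit counts $k_j$. The reward sum at $j$ is sufficient and has squared correlation $k_j/(n_j+k_j)$ with $\vartheta_j$. Let $r$ be the largest of these numbers. After standardization, the observation is a further randomization of the channel in the entropy contraction inequality. Conditioning on $X=x$ creates divergence $-\ln\mathbb P_t(X=x)$ in the law of $\vartheta$. The information is therefore at most $r\mathsf H_t(X)\le\mathsf H_t(X)\sum_jk_j/n_j$. Average over paths. ∎

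**Proof of Lemma 2.** The visit vector of PSRL is an independent posterior copy of $O$. Cauchy–Schwarz, $O(j)\le H$ and Lemma 1 give

$$\bar\Delta_t=\sum_j\mathbb E_t\big[O(j)(\mathbb E_t[\vartheta_j\mid O]-m_j)\big]\le\sum_j\sqrt{H\,\mathbb E_t[O(j)]\,\sigma_j^2(O)}\le\sqrt{\Gamma\bar I_t^O}.$$

Since $I_t\ge I_t^O$ and EXACT-IDRL minimizes the ratio, (a) follows.

There are at least two distinct visit vectors and the posterior has full support. Hence every $\Delta_t(\mu)$ is positive, and so is the minimal ratio $\Psi$. The function $(\pi^\top\Delta_t)^2-\Psi\pi^\top I_t$ is nonnegative on the simplex and vanishes at $\pi_t$. Its partial derivatives $2\bar\Delta_t\Delta_t(\mu)-\Psi I_t(\mu)$ are thus minimal on the support of $\pi_t$. This is (c), because $2\bar\Delta_t/\Psi=\lambda_t$. The maximum in (c) equals $\bar I_t-\lambda_t\bar\Delta_t=-\bar I_t<0$, which gives (b). ∎

**Lemma 3.** *Suppose all states are reachable. Let $E_0,E_1$ be disjoint events determined by $Z$, with posterior probabilities $\beta_0,\beta_1>0$. Suppose a unit vector $w$ has $\langle w,\vartheta\rangle\ge0$ on $E_0$ and $\langle w,\vartheta\rangle\le0$ on $E_1$. With $\rho^2=\sum_jw_j^2/n_j$,*

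$$\max_\nu I_t(\nu)\ge c\,\beta_0^3\beta_1\rho^2.$$

*Proof.* The density of $X=\langle w,\vartheta\rangle$ is at most $1/(2\rho)$. Thus $\mathbb P_t(0\le X\le\beta_0\rho)\le\beta_0/2$, and $\mathbb E_t[X\mid E_0]\ge\beta_0\rho/2$. Consequently

$$\sum_j\sigma_j^2(Z)\ge\operatorname{Var}_t(\mathbb E_t[X\mid Z])\ge\beta_0\beta_1\big(\mathbb E_t[X\mid E_0]-\mathbb E_t[X\mid E_1]\big)^2\ge\beta_0^3\beta_1\rho^2/4.$$

Each $j$ has $v_\nu(j)\ge c$ for some $\nu$, so Lemma 1 finishes the proof. ∎

### B. Proof of Proposition 1

Put $N=\lceil T^{1/2}\rceil$ for $M_2$ and $N=\lceil T^{1/3}\rceil$ for $M_3$. A policy *plays* $j$ if its path contains the pair with mean $\theta_j$. It is a *detour* if its first action is 3. Every policy plays 1, plays 2 or is a detour.

**The event.** Write the $k$-th reward from $j$ as $\theta_j+\xi_{j,k}$, and let $W_{j,k}=\sum_{i\le k}\xi_{j,i}$. Then $m_j=m_j(n_j)$, where

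$$m_j(n)=\frac{(n-1)\theta_j+W_{j,n-1}}n.$$

By the law of the iterated logarithm and Borel–Cantelli, there is a constant $b\ge1$ such that, with probability at least $1/2$,

$$|W_{j,k}|\le b\sqrt{k\ln\ln(k+2)},\qquad|\xi_{j,k}|\le b\sqrt{\ln(k+1)}\qquad\text{for all }j\le6,\ k\ge1.$$

Let $B\ge12(b+1)$ be a constant, to be fixed in Step 2. Let $\mathcal E$ be the event that these noise bounds hold and

$$\theta_1,\theta_4,\theta_5\in[-1,1],\qquad\theta_2,\theta_3,\theta_6\in[-B-1,-B].$$

For $M_2$, also require $|\theta_4-\theta_5|\le N^{-1/2}$. Then $\mathbb P(\mathcal E)\ge cN^{-1/2}$ for $M_2$, and $\mathbb P(\mathcal E)\ge c$ for $M_3$.

Fix $(\theta,\xi)\in\mathcal E$, so that only the agent's randomization remains. Since $\Delta_t\ge0$, it suffices to prove that

$$\sum_{t\le T}\Delta_t(\mu_t)\ge NL^{-C}\quad\text{with probability at least }1/2.\tag{2}$$

The following facts hold at all times $t\le T$:

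- $|m_i|\le b+1$ for $i\in\{1,4,5\}$.
- For $j\in\{2,3,6\}$, either $n_j=1$ and $m_j=0$, or $-2B\le m_j\le-B/3-(b+1)$.
- $|m_j-\theta_j|\le C\sqrt{(\ln L)/n_j}$ for $j\le6$.

In particular $\Delta_t(\nu)\le C$ for every $\nu$. A detour $\mu$ that ends with pair $j$ satisfies

$$\Delta_t(\mu)\ge\mathbb E_t(2\vartheta_1-\vartheta_3-\vartheta_j)^+\ge c_1:=\mathbb E(g-3(b+1))^+.\tag{3}$$

Indeed, if $n_3=1$, the Gaussian variable in (3) has mean at least $-3(b+1)$ and variance at least 1. Otherwise its mean is at least $1>c_1$. The constant $c_1$ does not depend on $B$.

**Step 1: detours remain informative.** We claim that, for some constant $\kappa_0$, as long as fewer than $N$ detours have occurred,

$$\max_\nu\frac{I_t(\nu)}{\Delta_t(\nu)}\ge\iota:=\frac NT\,L^{-\kappa_0}.\tag{4}$$

Lemma 2(b) then gives $\lambda_t\ge\iota$. At these times $n_4,n_5,n_6\le N$.

In $M_2$, let $\rho^2=(1/n_4+1/n_5)/2\ge1/N$. We have $|m_4-m_5|\le C\rho\sqrt{\ln L}$, so each ordering of $\vartheta_4,\vartheta_5$ has posterior probability at least $L^{-C}$. The bounds on the means also give $\mathbb P_t(\vartheta_i>\vartheta_6)\ge c$ for $i=4,5$.

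Given $\vartheta_4$, the events $\vartheta_4>\vartheta_5$ and $\vartheta_4>\vartheta_6$ are independent, and their probabilities increase with $\vartheta_4$. They are therefore positively correlated. So pair 4 is best at $s_2$ with posterior probability at least $L^{-C}$, and the same holds for pair 5. Lemma 3 gives $\max_\nu I_t(\nu)\ge L^{-C}/N$, which proves (4).

In $M_3$, let $E$ be the event that action 3 is optimal at $s_3$ in step 1. It is determined by $Z$. Coordinates 7, 8 and 9 are never observed, so the distribution function $F$ of $\max(\vartheta_7,\vartheta_8)-\vartheta_9$ never changes. Its derivative is bounded, continuous and positive. Moreover,

$$\mathbb P_t(E\mid\vartheta_1,\dots,\vartheta_6)=F(U),\qquad U=\max_{4\le j\le6}\vartheta_j-\max_{1\le j\le3}\vartheta_j.$$

Gaussian integration by parts gives

$$\sum_{j=4}^6n_j\operatorname{Cov}_t(\vartheta_j,\mathbf 1_E)=\mathbb E_tF'(U)\ge c,$$

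because the posterior means and variances are bounded. Each covariance is at most $\sigma_j(Z)$, so $\sigma_j(Z)\ge c/N$ for some $j\in\{4,5,6\}$. Lemma 1 gives $\max_\nu I_t(\nu)\ge c/N^2$, which again proves (4).

**Step 2: a necessary condition for playing 2.** Define

$$z_t=\frac{m_1-m_2}{\sqrt{1/n_1+1/n_2}}.$$

Suppose $n_2\ge2$, so that $m_1-m_2\ge B/3$. Let $\mu$ play 2, and obtain $\mu'$ by replacing action 2 with action 1 at $s_1$. We claim that, for an absolute constant $C_0$,

$$\Delta_t(\mu)-\Delta_t(\mu')\ge1,\qquad I_t(\mu)-I_t(\mu')\le C_0(1+z_t^2)e^{-z_t^2/2}.\tag{5}$$

The first inequality holds because the two actions have the same transition. For the second, split the rewards of $\mu$ into those from pair 2, called $Y$, and the rest, called $Y'$. The policy $\mu'$ also observes $Y'$. Further, $Y$ is independent of $(\vartheta_{-2},Y')$, where $\vartheta_{-2}$ omits coordinate 2. Thus

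$$I_t(\mu)-I_t(\mu')\le I(Z;Y\mid Y')\le I(Z;Y\mid\vartheta_{-2},Y')\le\mathsf H_t(Z\mid\vartheta_{-2}).$$

When $\vartheta_2<\vartheta_1$, pair 2 is dominated and $\vartheta_{-2}$ determines $Z$. The last entropy is therefore at most $p\ln(eK/p)$, where $p=\mathbb P_t(\vartheta_2>\vartheta_1)\le e^{-z_t^2/2}$. This proves (5).

Let $a_t$ and $a_t'$ be the probabilities under $\pi_t$ of playing 2 and of playing 1. By (5) and Lemma 2(c),

$$n_2\ge2\text{ and }a_t>0\quad\Longrightarrow\quad\lambda_t\le C_0(1+z_t^2)e^{-z_t^2/2}.\tag{6}$$

Here $z_t^2\ge B^2\min(n_1,n_2)/18$. Fix $B$ so large that (6) and Lemma 2(a) imply $\bar\Delta_t\le\frac{c_1}2e^{-\min(n_1,n_2)}$.

By (3) and (5), detours and policies that play 2 have regret at least $c_1$. Under the hypothesis of (6), their total probability is thus at most $\frac12e^{-\min(n_1,n_2)}$. All other policies play 1, so $a_t'\ge1/2$. Including the trivial case $a_t=0$, we obtain

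$$a_t\le a_t'\,e^{-\min(n_1,n_2)}\qquad\text{whenever }n_2\ge2.\tag{7}$$

**Step 3: the agent stops playing 2.** Put

$$\zeta(n)=n(\theta_1-m_2(n))^2,\qquad\ell=2\ln(1/\iota)+6\ln L.$$

Let $n_0$ be the first $n$ with $\zeta(n)\ge\ell$. For $n\ge2$ we have $B/3\le\theta_1-m_2(n)\le3B$, so $cL\le n_0\le CL$.

The sequence $n(\theta_1-m_2(n))$ is $O(n)$, and its increments are $O(\sqrt{\ln L})$ for $n\le n_0$. Hence $|\zeta(n+1)-\zeta(n)|\le C\sqrt{\ln L}$ in that range. If $n_1\ge L^3$ and $n_2\le n_0+1$, then

$$z_t^2=\frac{n_2}{1+n_2/n_1}\Big(\theta_1-m_2+O\big(\sqrt{(\ln L)/L^3}\big)\Big)^2=\zeta(n_2)+o(1).$$

Thus, whenever $n_1\ge L^3$,

$$z_t^2\le\ell+\ln L\ \text{ if }n_2\le n_0+1,\qquad z_t^2\ge\ell-\ln L\ \text{ if }n_2\in\{n_0,n_0+1\}.\tag{8}$$

In the second case, the right side of (6) is at most $C\iota L^{-3/2}<\iota$. By Step 1, the agent then cannot play 2 until $N$ detours have occurred.

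It remains to show that $n_1$ reaches $L^3$ before $n_2$ reaches $n_0$. Call an episode *early* if it starts with $n_1<L^3$ and $n_2\ge n_0/2$. Every episode that plays 1 increases $n_1$. By (7), the expected number of early episodes that play 2 is at most

$$\mathbb E\sum_{t\text{ early}}\mathbf 1\{\mu_t\text{ plays }1\}\big(e^{-n_1}+e^{-n_0/2}\big)\le\sum_{n\ge1}e^{-n}+L^3e^{-n_0/2}\le1.$$

With probability at least $1/2$, there is at most one such episode. Assume this from now on. An episode increases $n_2$ by at most 2, so $n_2\le n_0/2+4<n_0$ up to and including the moment when $n_1$ reaches $L^3$. After that, $n_2$ cannot skip both $n_0$ and $n_0+1$. Hence $n_2\le n_0+1$ until $N$ detours have occurred.

**Step 4: regret.** If $N$ detours occur by episode $T$, then (3) gives the inequality in (2).

Otherwise $n_2\le n_0+1$ throughout. At least $T-N-n_0-L^3\ge T/2$ episodes then play 1 and start with $n_1\ge L^3$. In each, compare $\mu_t$ with the policy that uses action 2 in place of action 1 at $s_1$. By (1) and (8),

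$$\Delta_t(\mu_t)\ge\mathbb E_t(\vartheta_2-\vartheta_1)^+\ge n_2^{-1/2}\,\mathbb E(g-z_t)^+\ge\iota L^{-C}.\tag{9}$$

Since $T\iota=NL^{-\kappa_0}$, summing proves (2). ∎

### C. Proofs of Propositions 2 and 3

**Common setup.** Choose a finite set $\mathcal W$ of unit vectors containing:

- a normal to a separating hyperplane for each pair of cells;
- the direction of each nonzero difference $v_\mu-v_\nu$;
- for each cell $D$ and coordinate set $Q$, the normals of a finite system of homogeneous inequalities that defines the projection $D_Q$, padded with zeros.

Put $\epsilon=\min\{1,\min_{w\in\mathcal W}|\langle w,\theta\rangle|\}$. Then $\mathbb P(\epsilon\le x)\le Cx$ for all $x>0$.

Let $G$ be the event that $|\theta_j-m_j|\le2\sqrt{L/n_j}$ for all $j$ and $t\le T$. Gaussian posterior tails give $\mathbb P(G^c)\le2d/T$. By Lemma 2, all three agents have $\bar\Delta_t\le\sqrt{\Gamma\ln K}$. Hence

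$$\mathrm{BayesRegret}(T)\le\mathbb E R(\theta)+C,\qquad R(\theta):=\mathbb E\Big[\mathbf 1_G\sum_t\bar\Delta_t\Bigm|\theta\Big].$$

On $G$, the case $t=1$ gives $|\theta_j|\le2\sqrt L$. Therefore, for all $\nu$ and $w$,

$$\Delta_t(\nu)\le C\sqrt L,\qquad|\langle w,\theta-m\rangle|\le C\sqrt{L\operatorname{Var}_t\langle w,\vartheta\rangle}.\tag{10}$$

Let $k_j\le H$ count the visits to $j$ in episode $t$. Given the history and $\theta$, the mean of $\sum_jk_j/n_j$ is $\bar u_t$. Since $k_j/n_j\le(H+1)\ln(1+k_j/n_j)$, telescoping gives

$$\mathbb E\Big[\sum_t\bar u_t\Bigm|\theta\Big]\le CL.\tag{11}$$

Finally, if the most likely value of $X\in\{Z,O\}$ has posterior probability $1-q$, then $\mathsf H_t(X)\le q\ln(eK/q)$. For an agent with $\bar\Delta_t^2\le\Gamma\bar I_t^X$, episodes with $q\le T^{-3}$ thus contribute $O(1)$ in total. In the other episodes, Lemma 1 gives

$$\bar I_t^X\le CqL\,\bar u_t.\tag{12}$$

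**Proof of Proposition 2 when all states are reachable.** Take $X=Z$, and work on $G$ in an episode with $q>T^{-3}$. The two most likely cells have probabilities at least $1/K$ and $q/K$. Let $w\in\mathcal W$ separate them, and let $\rho^2=\operatorname{Var}_t\langle w,\vartheta\rangle$.

Both signs of $\langle w,\vartheta\rangle$ have probability at least $T^{-3}/K$, so $|\langle w,m\rangle|\le C\rho\sqrt L$. By (10), $\epsilon\le C\rho\sqrt L$. Lemma 3 now gives $\max_\nu I_t(\nu)\ge cq\epsilon^2/L$. By Lemma 2(b) and (10), $\lambda_t\ge cq\epsilon^2L^{-3/2}$. With (12), this yields

$$\bar\Delta_t=2\bar I_t/\lambda_t\le CL^{5/2}\,\bar u_t/\epsilon^2.$$

Lemmas 1 and 2(a) also give $\bar\Delta_t\le C\sqrt{\bar u_t}$. By (11),

$$R(\theta)\le C\min\{\sqrt{TL},\,L^{7/2}/\epsilon^2\}+C.$$

For $\alpha,\beta>0$,

$$\mathbb E\min\{\alpha,\beta/\epsilon^2\}=\int_0^\alpha\mathbb P\big(\epsilon<\sqrt{\beta/s}\big)\,ds\le C\sqrt{\alpha\beta}.$$

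Thus $\mathbb ER(\theta)\le CT^{1/4}L^2$. ∎

With unreachable states, the entropy of $Z$ need not tend to zero, so we need a different bound on information. Let $J_t(k)$ be the information about $Z$ carried by the rewards on a path with visit counts $k$.

**Lemma 4.** *On $G$, with $\tau^2=\sum_jk_j/n_j^2$,*

$$J_t(k)\le CL^3\tau^2/\epsilon^2+CT^{-2}.$$

*Proof.* Since $J_t(k)\le\ln K$, we may assume $\tau\le c_2\epsilon L^{-3/2}$ for a small constant $c_2$ chosen below.

The updated posterior is $\mathcal N(m+\delta,\Sigma')$, where $\Sigma'=\operatorname{diag}(1/(n_j+k_j))$. Under $\mathbb P_t$, the vector $\delta$ is centered Gaussian with coordinate variances $k_j/(n_j(n_j+k_j))$. Thus $\mathbb E_t\|\delta\|^2\le\tau^2$.

For a cell $D$, let $f(x)$ be its measure under $\mathcal N(m+x,\Sigma')$. Then $J_t(k)$ is the sum over cells of

$$\operatorname{Ent}_D=\mathbb E_t\Big[f(\delta)\ln\frac{f(\delta)}{\mathbb P_t(D)}\Big],\qquad\text{where }\mathbb P_t(D)=\mathbb E_tf(\delta).$$

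If $\mathbb P_t(D)\le T^{-3}$, then $f\le1$ gives $\operatorname{Ent}_D\le T^{-2}$. Consider any other cell. We first prove that

$$f(x)\ge e^{-CL}\qquad\text{for }\|x\|\le\epsilon/4.\tag{13}$$

By Gaussian tails, $D$ contains a point $y$ with $|y_j-m_j|\le3\sqrt{L/n_j}$ for all $j$. On $G$, it satisfies $|y_j-\theta_j|\le r_j:=5\sqrt{L/n_j}$. Let $Q=\{j:r_j\le\epsilon/(2d)\}$.

Both $y_Q$ and $y_Q+x_Q$ lie at distance less than $\epsilon$ from $\theta_Q$. No inequality defining $D_Q$ changes sign in that ball. Since $y_Q\in D_Q$, also $y_Q+x_Q\in D_Q$. Hoffman's bound supplies $y'\in D$ with $y_Q'=y_Q+x_Q$ and $\|y'-y\|\le C\epsilon$. It follows that

$$|y_j'-m_j-x_j|\le C\sqrt{L/n_j}\qquad\text{for every }j.$$

For $j\in Q$ the left side equals $|y_j-m_j|$, and for $j\notin Q$ we use $\epsilon<2dr_j$.

Because $D$ is a convex cone with nonempty interior, it contains the set $y'+\{e\in D:\|e\|\le1/T\}$, which has volume at least $cT^{-d}$. On this set the density of $\mathcal N(m+x,\Sigma')$ is at least $e^{-CL}$, since $n_j+k_j\le(H+1)n_j\le CT$. This proves (13).

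On the ball of radius $\epsilon/4$, the function $\ln f$ is concave with values in $[-CL,0]$. Hence $|\ln f(x)-\ln f(0)|\le CL\|x\|/\epsilon$ on that ball. In particular,

$$|f(x)/f(0)-1|\le CL\|x\|/\epsilon\qquad\text{for }\|x\|\le\epsilon/L.$$

For small enough $c_2$, Gaussian tails and (13) give $\mathbb P_t(\|\delta\|>\epsilon/L)\le f(0)T^{-2}$. Finally, $\operatorname{Ent}_D$ is the minimum over $a>0$ of $\mathbb E_t[f(\delta)\ln(f(\delta)/a)-f(\delta)+a]$. Taking $a=f(0)$ and using $\ln s\le s-1$ gives

$$\operatorname{Ent}_D\le\frac{\mathbb E_t(f(\delta)-f(0))^2}{f(0)}\le CL^2\tau^2/\epsilon^2+T^{-2}.$$

Sum over cells. ∎

**Proof of Proposition 2 in general.** Fix $\theta$ and let $N=(T/\epsilon^2)^{1/3}$. Let $p_t$ be the conditional probability that episode $t$ visits a pair with $n_j\le N$. Let $e_t$ be the conditional mean of $\sum_{j:n_j>N}k_j/n_j^2$. Counting visits and telescoping $k/n^2\le(H+1)(1/n-1/(n+k))$ give

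$$\mathbb E\Big[\sum_tp_t\Bigm|\theta\Big]\le dN,\qquad\mathbb E\Big[\sum_te_t\Bigm|\theta\Big]\le C/N.$$

Split $\bar I_t=I_t'+I_t''$, where $I_t'$ comes from paths that visit a pair with $n_j\le N$. Work on $G$. Every possible path has probability at least $c$ under some policy, so $J_t(k)\le C\max_\nu I_t(\nu)$. Lemma 2(b) and (10) imply

$$I_t'\le Cp_t\sqrt L\;\bar I_t/\bar\Delta_t.$$

If $I_t'\ge\bar I_t/2$, this gives $\bar\Delta_t\le C\sqrt L\,p_t$. Otherwise Lemmas 2(a) and 4 give

$$\bar\Delta_t\le\sqrt{2\Gamma I_t''}\le CL^{3/2}\sqrt{e_t}/\epsilon+C/T.$$

Summing and applying Cauchy–Schwarz,

$$R(\theta)\le C\sqrt L\,N+CL^{3/2}\sqrt{T/(N\epsilon^2)}+C\le CL^{3/2}T^{1/3}\epsilon^{-2/3}.$$

Since $\mathbb E\epsilon^{-2/3}<\infty$, the bound follows. ∎

**Proof of Proposition 3.** Both agents satisfy $\bar\Delta_t^2\le\Gamma\bar I_t^O$: PSRL by Lemma 2, and ON-PATH-IDRL because it minimizes this ratio. Take $X=O$, and work on $G$ in an episode with $q>T^{-3}$.

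For any $\mu$, some visit vector $v\ne v_\mu$ has $\mathbb P_t(O=v)\ge q/K$. Let $Y=\langle v-v_\mu,\vartheta\rangle\sim\mathcal N(a,\rho^2)$. Then $\mathbb P_t(Y>0)\ge q/K$, which forces $a\ge-C\rho\sqrt L$. By (10), $c\epsilon\le a^++C\rho\sqrt L$. Using (1),

$$\mathbb E_t[Y\mid Y>0]\ge\max\{a^+,\,c\rho/\sqrt L\}\ge c\epsilon/L.$$

Hence $\Delta_t(\mu)\ge\mathbb E_tY^+\ge cq\epsilon/L$ for every $\mu$. By (12),

$$\bar\Delta_t\le\Gamma\bar I_t^O/\bar\Delta_t\le CL^2\,\bar u_t/\epsilon.$$

Now (11) gives $R(\theta)\le C\min\{T,L^3/\epsilon\}+C$, whose expectation is $O(L^4)$. ∎

### D. Proof of Proposition 4

In $M_2^\eta$, every policy reaches each state at step 2 with probability strictly between 0 and 1. Thus $O$ determines the optimal first action, which is its only coordinate of size at least 1, and both optimal second actions. All actions at $s_2$ have the same transitions, so the optimal action there is the same at both steps. Hence $O$ determines $Z$, and the two algorithms coincide.

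Fix $T$ and consider the posteriors with $|m_j|\le2B$ and $n_j\le2T+1$ for all $j$. Their densities are bounded by a single integrable function. For almost every $\vartheta$, the optimal policies of $M_2^\eta$ and $M_2$ agree once $\eta$ is small. So, as $\eta\to0$, the joint law of the optimal policy and a rollout converges in total variation, uniformly over these posteriors. The optimal policy takes finitely many values, so each $I_t(\mu)$ converges uniformly. Each $\Delta_t(\mu)$ does too, since the visit vectors converge.

Appendix B uses Lemma 2, which holds on $M_2^\eta$ with the same $\Gamma$. Its only other inputs about $\Delta_t$ and $I_t$ are the bounds (3), (4), (5) and (9). For fixed $T$, their right sides are bounded away from zero on the posteriors above. For small $\eta$ they therefore hold on $M_2^\eta$ up to factors of 2, with "plays" and "detour" referring to the undiverted path. Choose $B$ in advance to allow for these factors.

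With probability at least $1-2T\eta\ge1/2$, no transition is diverted. This event is independent of $\theta$, the reward noise and the agent's randomization. Conditional on it, Appendix B applies and gives the lower bound.

For PSRL, couple its runs on $M_2^\eta$ and $M_2$. They agree until a transition is diverted or a posterior sample has different optimal policies in the two MDPs. For fixed $T$, the probability of either event tends to zero with $\eta$. Realized regret is at most $CT\|\theta\|$, so the Bayesian regrets converge. Proposition 3 for $M_2$ completes the proof. ∎
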